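# Sliding-mode control of epidemics by short-term lockdowns: a short convergence proof

Claude

*Autonomous unpublished manuscript*

## Abstract

An epidemic can be regulated by imposing a lockdown when $\sigma=\dot I+\lambda(I-I_0)$ is positive and lifting it when $\sigma$ is negative. Here $I$ is the infected fraction and $I_0$ is a target. Bisiacco and Pillonetto showed that this law, without hysteresis, establishes a sliding mode in the SEIR and SAIR models, locally for every $\lambda>0$ and globally for small $\lambda$. We obtain both statements from one estimate for the function $|\sigma|+p|\dot I|$, with $0<p<1$. As in the original result, the conclusions hold while lockdown is subcritical and freedom is supercritical, with a uniform margin. The proof makes "small" explicit, namely $\lambda<2(\gamma+\epsilon)$ for SEIR with recovery rate $\gamma$ and incubation rate $\epsilon$. It also bounds the reaching time from any nonzero initial infection. A separate short argument removes the restriction on $\lambda$ when the susceptible fraction is nonincreasing.

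## 1. Introduction

During the COVID-19 pandemic, governments repeatedly had to decide when to start and when to end a lockdown. Bisiacco and Pillonetto (2021a) modeled this decision as a relay driven by the number of infected people and its trend. Their main theorem, Proposition 3 of that paper, states that the SEIR trajectory reaches a sliding line in finite time and then approaches the target exponentially. This holds near the target for every gain $\lambda>0$, and from every initial infection for small $\lambda$. Their proof builds a polygonal invariant region from five auxiliary lines, and a second region for the local statement. The verification that all trajectories enter the first region is omitted, as is the proof for the SAIR model.

In this paper we give a complete proof, under the same condition on the contact rates. The idea is that the control enters $\dot\sigma$ and $\ddot I$ through the same term $u$. Away from the sliding line, this term decreases $|\sigma|$ at rate $|u|$ and increases $|\dot I|$ at rate at most $|u|$. Hence it always decreases

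$$V=|\sigma|+p|\dot I|,\qquad 0<p<1,$$

whatever its size. A sublevel set of $V$ is the required invariant region, and the decay of $V$ brings trajectories into it. There is no need to follow trajectories through the phase plane or to count switchings, and the same lines prove the SEIR and SAIR cases.

Discontinuous feedback for compartmental models has been studied by several authors. Nuñez et al. (2021) use sliding modes to limit the infected population, Berger (2020) uses a bang-bang law to respect hospital capacity, and Alutto et al. (2021) describe sliding motions in SIR models. The closest later work is Bisiacco and Pillonetto (2021b). It proves a local theorem in any dimension, in five steps, using the controllability canonical form and a quadratic Lyapunov function. It also states global convergence for SEIR and SAIR with no restriction on $\lambda$, by a separate argument that its authors describe as technical. We have not examined the details of that argument. Our Proposition 2 proves such a statement for nonincreasing susceptibles, and we claim no priority for it.

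The tools are classical. Sums of absolute values of velocities were used as Lyapunov functions by Rosenbrock (1963); see Blanchini (1999) for polyhedral Lyapunov functions in general. The auxiliary variable $W$ below is, up to a factor, the one in Bisiacco and Pillonetto (2021a). What we add is the choice of $V$ for this problem. Proposition 2 uses an energy function of Lur'e–Postnikov type and the reasoning behind Barbalat's lemma (see Khalil, 2002). It also uses the Riccati equation for the growth rate, which appears for SEIR in Sheffield (2020).

Section 2 introduces the models, the control law and the standing assumption. Section 3 summarizes the results and their use. The formal statements and proofs are in the Appendix, after the Conclusions.

## 2. Epidemic modeling and control

All rate constants are positive. The *SEIR model* is

$$\dot S=-\beta SI,\qquad \dot E=\beta SI-\epsilon E,\qquad \dot I=\epsilon E-\gamma I,\qquad \dot R=\gamma I,\tag{1}$$

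and the *SAIR model* is

$$\begin{aligned}\dot S&=-\beta S(A+I), & \dot A&=\beta S(A+I)-(\epsilon_1+\epsilon_2)A,\\ \dot I&=\epsilon_1A-\gamma I, & \dot R&=\epsilon_2A+\gamma I.\end{aligned}\tag{2}$$

By the *state* we mean $(E,I)$ or $(A,I)$. It solves a linear system with nonnegative off-diagonal coefficients, so it remains nonnegative if it starts so. Note that $\dot I$ is a linear function of the state. Two constants summarize each model:

$$\begin{aligned}&\text{SEIR:}& a&=\gamma+\epsilon, & b&=\gamma;\\ &\text{SAIR:}& a&=\gamma+\frac{\epsilon_1(\epsilon_1+\epsilon_2)}{\gamma+\epsilon_1}, & b&=\frac{\gamma(\epsilon_1+\epsilon_2)}{\gamma+\epsilon_1}.\end{aligned}\tag{3}$$

Fix a target $I_0>0$, a gain $\lambda>0$ and contact rates $0<\beta_L<\beta_F$. Put

$$\sigma=\dot I+\lambda(I-I_0).$$

The *sliding line* is $\mathcal L=\{\sigma=0\}$, and the *equilibrium* is the state with $I=I_0$ and $\dot I=0$.

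> **Control law**
>
> - If $\sigma>0$, apply the lockdown: $\beta=\beta_L$.
> - If $\sigma<0$, allow freedom: $\beta=\beta_F$.

On $\mathcal L$ we follow the convention of Filippov (1988) and allow any $\beta\in[\beta_L,\beta_F]$. A *trajectory* is thus any nonnegative, locally absolutely continuous solution with a measurable $\beta$ obeying these rules. Our results apply to all trajectories, so uniqueness is not needed.

The standing assumption is that lockdown is subcritical and freedom is supercritical. Precisely, for some $\delta_0>0$,

$$\beta_LS(t)\le b-\delta_0,\qquad \beta_FS(t)\ge b+\delta_0\qquad\text{for } t\in J=[0,T),\quad T\le\infty.\tag{H}$$

This is the condition $\beta_L<b/S(t)<\beta_F$ of Bisiacco and Pillonetto (2021a), with the uniform margin that their proof also uses. For continuous $S$, the margin is automatic on any compact interval where the strict inequalities hold.

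The proofs do not use the equation for $S$. In Proposition 1, $S$ may be any measurable function with values in $[0,1]$ satisfying (H), so vaccination is covered. **All statements about trajectories refer to times in $J$.**

## 3. Results

### 3.1. Main theoretical findings

Under (H), the following hold for both models.

- For every $\lambda>0$, the equilibrium has an invariant neighborhood in which trajectories reach $\mathcal L$ in finite time and stay on it. From then on $I-I_0$ decays like $e^{-\lambda t}$ (Proposition 1(i)).
- For $0<\lambda<2a$, every trajectory with nonzero initial state enters this neighborhood, provided that (H) lasts beyond an explicit time $\tau$ independent of $T$ (Proposition 1(ii)).

These two statements contain the theorem of Bisiacco and Pillonetto (2021a). If $S$ is nonincreasing, as in (1) and (2), and $I(0)>0$, the second one extends to every $\lambda>0$ with a different $\tau$ (Proposition 2).

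### 3.2. Tuning the control law

The range $\lambda<2a$ does not involve the contact rates, the margin or the target. Lower bounds on the SEIR rates therefore suffice to choose $\lambda$. For instance, Bisiacco and Pillonetto (2021a) consider $\gamma\ge0.03$ and $\epsilon\ge0.1$. Then $2a\ge0.26$, which covers their gain $\lambda=0.2$ over the whole uncertainty range. At their nominal values $2a=0.5$, so their other gain, $\lambda=0.6$, falls under Proposition 2. Their main simulations add hysteresis to the relay, whereas their theorem and ours concern the ideal law.

### 3.3. Final remarks on the time horizon

In the full models, susceptibles are depleted and (H) eventually fails. This is why it is useful to have time bounds independent of $T$.

These bounds do apply to the full models at low prevalence. Let $\lambda<2a$, fix $S(0)$ satisfying (H) with strict inequalities, and multiply $I_0$ and the initial state by a small factor $\theta$. The quantities $V(0),m,c,w$ in the proof below all scale by $\theta$, so the bound $\tau+m/c$ on the reaching time is unchanged. Since $V$ is nonincreasing, the state is $O(\theta)$ while (H) holds, and hence so is $\dot S$. Thus (H) persists for a time at least of order $1/\theta$, which exceeds $\tau+m/c$ for small $\theta$.

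## Conclusions

Under (H), the local and global sliding properties of the ideal lockdown law follow from one estimate for $|\sigma|+p|\dot I|$. The estimate covers SEIR and SAIR together, gives the explicit range $\lambda<2a$ for the global property, and bounds the reaching time. It requires no knowledge of how the susceptible fraction varies within the limits set by (H).

## 4. Appendix

### 4.1. SEIR control

Differential relations are understood almost everywhere, with $\operatorname{sign}0=0$. We use one elementary fact. If $f$ is locally absolutely continuous, then so is $|f|$, and

$$\frac{d}{dt}|f|=\operatorname{sign}(f)\,\dot f,\qquad \dot f=0\ \text{ a.e. on }\{f=0\}.\tag{4}$$

Indeed, at a zero of $f$ where $f$ and $|f|$ are both differentiable, $|f|$ has a minimum, so both derivatives vanish.

**Proposition 1 [Local and global sliding].** *Consider the SEIR or SAIR model under the control law, and assume (H).*

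*(i) For every $\lambda>0$ there are a compact invariant neighborhood $\mathcal I$ of the equilibrium and a constant $c>0$ such that $\operatorname{sign}(\sigma)\dot\sigma\le-c$ in $\mathcal I\setminus\mathcal L$. A trajectory lying in $\mathcal I$ at time $t_0$ satisfies*

$$\sigma(t)=0,\qquad I(t)-I_0=\big(I(t_1)-I_0\big)e^{-\lambda(t-t_1)}$$

*for all $t\in J$ with $t\ge t_1:=t_0+|\sigma(t_0)|/c$.*

*(ii) If $0<\lambda<2a$, every trajectory with nonzero initial state lies in $\mathcal I$ for all $t\in J$ with $t\ge\tau$, where $\tau<\infty$ is given by (9).*

*None of $\mathcal I$, $c$, $\tau$ depends on $T$ or on the function $S$ satisfying (H).*

**Proof.** We write the proof for SEIR. Section 4.2 checks Step 1 for SAIR, after which the other steps are identical.

**Step 1 [Equations for $\dot I$ and $\sigma$].** Put $u=\epsilon(\beta S-b)I$ and $\kappa=\epsilon\delta_0$. Differentiating $\dot I=\epsilon E-\gamma I$ gives

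$$\ddot I=u-a\dot I,\qquad \dot\sigma=u+(\lambda-a)\dot I.\tag{5}$$

By (H) and the control law,

$$\operatorname{sign}(\sigma)\,u=-|u|\le-\kappa I\qquad\text{where }\sigma\ne0.\tag{6}$$

**Step 2 [The Lyapunov estimate].** Fix $p\in(0,1)$. If $\lambda<2a$, then $|\lambda-a|<a$, and we choose $p$ so that $pa>|\lambda-a|$. Let

$$V=|\sigma|+p|\dot I|.$$

Where $\sigma\ne0$, relations (4)–(6) give

$$\frac{d}{dt}|\sigma|\le-|u|+|\lambda-a||\dot I|,\qquad \frac{d}{dt}|\dot I|\le|u|-a|\dot I|.\tag{7}$$

Where $\sigma=0$, (4) gives $\dot\sigma=0$, that is, $\ddot I=-\lambda\dot I$. Therefore

$$\dot V\le\begin{cases}-(1-p)\kappa I-\big(pa-|\lambda-a|\big)|\dot I| & \text{where }\sigma\ne0,\\[2pt] -\lambda V&\text{where }\sigma=0.\end{cases}\tag{8}$$

**Step 3 [Local sliding for every $\lambda$].** The function $V$ is a norm of $(I-I_0,\dot I)$, and hence of the displacement of the state from the equilibrium. So we can choose $m>0$ such that $V\le2m$ implies

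$$E>0,\qquad I\ge I_0/2,\qquad |\lambda-a||\dot I|\le(1-p)\kappa I_0/4.$$

By (8), $\dot V\le0$ on $\{V\le2m\}$, so $\mathcal I=\{V\le m\}$ is invariant. In $\mathcal I\setminus\mathcal L$, (6) and (7) give $\frac{d}{dt}|\sigma|\le-c$ with $c=\kappa I_0/4$. Thus $\sigma$ vanishes by time $t_1$ and remains zero. The equation $\sigma=0$ reads $\dot I=-\lambda(I-I_0)$, which proves (i).

**Step 4 [Global sliding for $\lambda<2a$].** Both coefficients in the first line of (8) are now strictly negative. It remains to keep the state away from the origin. Let

$$W=\dot I+aI=\epsilon E+(a-\gamma)I.$$

Then $W(0)>0$, and $\dot W=u$ by (5). At the origin $\sigma=-\lambda I_0$, so $\sigma<0$ whenever $W$ is small. Explicitly, $\sigma+\lambda I_0\le W+\lambda I\le\big(1+\frac{\lambda}{a-\gamma}\big)W$. Hence, with

$$w=\min\Big\{W(0),\ \frac{\lambda(a-\gamma)I_0}{a-\gamma+\lambda}\Big\}>0,$$

the inequality $W<w$ forces $\sigma<0$, and so $\dot W\ge0$. It follows that $W\ge w$ at all times.

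Since $aI+|\dot I|\ge W\ge w$, the first line of (8) is at most $-\mu w$, where

$$\mu=\min\{(1-p)\kappa/a,\ pa-|\lambda-a|\}>0.$$

Outside $\mathcal I$, the second line is at most $-\lambda m$. The trajectory therefore enters $\mathcal I$ no later than

$$\tau=\frac{V(0)}{\min\{\mu w,\lambda m\}}.\tag{9}$$

It stays there by Step 3, which proves (ii). $\blacksquare$

Two remarks relate this to the original formulation.

- Bisiacco and Pillonetto (2021a) require an invariant neighborhood in which $\alpha_0$ exceeds $\operatorname{sign}[K\mathbf x]KF\mathbf x$ by a positive constant. In our notation $K\mathbf x=-\sigma/\epsilon$ and $KF\mathbf x=(a-\lambda)\dot I/\epsilon$, and $\alpha_0$ is a lower bound for $|u|/\epsilon$ off the line. Step 3 gives exactly this, with $\alpha_0=\delta_0I_0/2$ and $|KF\mathbf x|\le\alpha_0/2$. Step 4 gives the finite-time entry required by their global criterion.

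- Their proof also yields, for small $\lambda$, an invariant region around almost all of the sliding line. This too follows from (7). Suppose $\ell:=\lambda|\lambda-a|\le\kappa$, and fix $I_*$ with $\ell I_0/(\kappa+\ell)<I_*<I_0$. The function $\kappa I-\ell|I-I_0|$ is nondecreasing in $I$ and positive at $I_*$. For small $\eta>0$, on the set $\{|\sigma|\le\eta,\ I\ge I_*\}$ we therefore have
$$\tfrac{d}{dt}|\sigma|\le-\kappa I_*+\ell(I_0-I_*)+|\lambda-a|\eta<0\quad\text{off }\mathcal L,$$
and $\dot I\ge\lambda(I_0-I_*)-\eta>0$ at $I=I_*$. This set is thus invariant and satisfies the reaching inequality. As $\lambda\to0$, $I_*$ can be taken arbitrarily small.

### 4.2. SAIR control

By (3),

$$b(A+I)-(\epsilon_1+\epsilon_2)A=-\frac{\epsilon_1+\epsilon_2}{\gamma+\epsilon_1}\,\dot I.$$

Substituting into $\ddot I=\epsilon_1\dot A-\gamma\dot I$ gives (5), with $u=\epsilon_1(\beta S-b)(A+I)$. Since $A\ge0$, (6) holds with $\kappa=\epsilon_1\delta_0$. Steps 2–4 use only (5), (6), $a>\gamma$, nonnegativity and $\dot I=\epsilon E-\gamma I$. They apply word for word with $(A,\epsilon_1)$ in place of $(E,\epsilon)$. $\blacksquare$

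### 4.3. SEIR and SAIR control with arbitrary gain

The proof of the main theorem is complete. The following supplement goes beyond it and uses the monotonicity of $S$.

**Proposition 2 [Global sliding for every $\lambda$].** *Let $\lambda>0$. Assume (H), that $S$ is nonincreasing and locally absolutely continuous, and that $I(0)>0$. Then the conclusion of Proposition 1(ii) holds for some finite $\tau$ depending only on the parameters, $\delta_0$ and the initial state.*

If $I(0)=0$ and the initial state is nonzero, then $I>0$ at every later time, and the proposition applies from any such time.

**Proof.**

**Step 1 [An energy function].** Since $\dot I\ge-\gamma I$, $I$ stays positive. Put $y=\log(I/I_0)$ and $r=\dot y\ge-\gamma$. By (5),

$$\dot r=(\beta S-b)\,n(r)-(a+r)r,\tag{10}$$

where $n(r)=\epsilon$ for SEIR and $n(r)=r+\gamma+\epsilon_1$ for SAIR. In both cases $\delta_0n(r)\ge\kappa$. Define

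$$k_L=b-\beta_LS,\qquad k_F=\beta_FS-b,\qquad G(r)=\int_0^r\frac{s\,ds}{n(s)},\qquad U=y^++\frac{G(r)+k_Fy^-}{k_L},$$

with $y^\pm=\max\{\pm y,0\}$. Here $G\ge0$ and $G(r)\to\infty$ as $r\to\infty$. Also $k_L\in[\delta_0,b]$ is nondecreasing and $k_F\in[\delta_0,\beta_F]$ is nonincreasing, so their variation can only decrease $U$. Hence (10) gives

$$k_L\dot U\le-\frac{(a+r)r^2}{n(r)}+\begin{cases}(\beta-\beta_L)Sr&\text{where }y>0,\\ (\beta-\beta_F)Sr&\text{where }y<0.\end{cases}$$

The last term is nonpositive, because $y,r>0$ forces $\beta=\beta_L$ and $y,r<0$ forces $\beta=\beta_F$. On $\{y=0\}$, (4) gives $r=0$ and $\dot U\le0$ almost everywhere. Thus

$$\dot U\le-\nu r^2,\qquad \nu=\frac1b\inf_{r\ge-\gamma}\frac{a+r}{n(r)}>0.$$

This bounds $y$, $r$ and $\int_Jr^2$, and then (10) bounds $\dot r$. So there is a constant $C$, depending only on the stated data, with

$$I\le C,\qquad |\dot r|\le C,\qquad \int_Jr^2\,dt\le C.$$

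**Step 2 [Entry into $\mathcal I$].** Choose $\eta\in(0,C]$ with $pC\eta\le m$ and $(a+\eta)\eta+2\eta<\kappa$. Let $\tau$ be an integer larger than $8C^2/\eta^3$. We may assume $\tau\in J$, since otherwise there is nothing to prove.

If $|r|$ exceeds $\eta$ somewhere in a unit interval, then $|r|\ge\eta/2$ on a subinterval of length $\eta/(2C)$. That unit interval contributes at least $\eta^3/(8C)$ to $\int_Jr^2$. Hence $|r|\le\eta$ throughout some unit interval in $[0,\tau]$.

If $\sigma$ had no zero there, (H) and (10) would make $\dot r$ of constant sign with $|\dot r|>2\eta$, which is impossible. At a zero of $\sigma$ in that interval, $V=pI|r|\le pC\eta\le m$. The trajectory is then in $\mathcal I$, and Proposition 1(i) applies. $\blacksquare$
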